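# Which Balanced File Placement Minimizes Delay in a Data Cluster?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data clusters cut files into chunks and spread them over servers, and a download ends when its slowest chunk is served. Delay analyses often assume that the servers of a file are picked uniformly at random. We ask which placement is best when files have diverse sizes. We consider Poisson requests, equal chunks, and identical FCFS servers holding at most one chunk of each file. Placements are required to be balanced: the files of each size load all servers equally.

Without coding, if the file sizes divide one another and the number of servers, a nested placement stochastically minimizes the delay of every size at once. For arbitrary size distributions, striping over consecutive servers comes within $O(\sqrt{d\log 2d})$ of the optimal mean delay $d$ of each size, with a constant that depends only on the load. At fixed load, for a power law of index $\beta$ truncated at $K$, the optimal mean delay of the largest files is of order $\log K$, $\log\log K$, $\log^*K$ or $1$, according as $\beta\ge1$, $0<\beta<1$, $\beta=0$ or $\beta<0$. For $0\le\beta<1$, giving files of $j$ chunks $O(j^s)$ parity blocks, with $s<1$, does not improve the leading term under any delivery policy.

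## I. Introduction

The designer of a data cluster decides how files are coded, where their blocks are stored, and which blocks are fetched for a request. Shah, Bouillard and Baccelli [1] compared coding and delivery policies in a queueing model with diverse file sizes. They bounded the mean delay of a file of $k$ chunks by a multiple of $\log k$. Throughout their work, blocks are placed uniformly at random.

To see why placement matters, suppose that all files have $k$ chunks. Divide the servers into groups of $k$ and store each file on one group. The servers of a group then move in lockstep, and the delay does not grow with $k$. Each server sees statistically the same traffic as under random placement, so the gain comes entirely from the dependence between servers.

With diverse sizes, lockstep is impossible, since small files disturb only some of the servers of a large file. Is there still a best placement? Can one placement suit all sizes? When is logarithmic delay unavoidable?

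**Contributions:** We optimize over all balanced placements. These are exactly the placements that keep the cluster stable for every subcritical mix of sizes. The first four results concern uncoded files.

1. When the sizes form a divisibility chain ending in the number of servers, nested placement is optimal in the usual stochastic order, for all sizes simultaneously. Random placement becomes the worst one as the cluster grows (Theorem 1).
2. For every size distribution, striping is optimal in mean up to a lower-order term. The bound is uniform in the distribution, the requested size and the number of servers (Theorem 2).
3. A convex program gives the optimal mean delay up to a factor $1\pm\epsilon$ and an additive $O(\log\log k)$. It identifies exactly when placement can improve the leading constant of the bound in [1] (Theorem 3 and Corollary 1).
4. For truncated power laws, the optimal delay of the largest files has four growth regimes. We find the leading constant in the three unbounded ones (Theorem 4).
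5. In the two intermediate regimes, uncoded striping remains optimal to first order against codes with $O(j^s)$ parity blocks, $s<1$, and arbitrary load balancing. With random placement on at least $K^{1+\eta}$ servers, these coded systems have delay at least of order $\log K$ (Theorem 5).

**Related Work:** Upper bounds by independent queues are classical for fork-join systems [2]. For random placement, such a bound was obtained in [1] under a condition on the size distribution. Wang et al. [3] proved it for a single size and showed that it is asymptotically tight.

The closest comparison of placements is by Berg, Dorsman and Harchol-Balter [4]. They show that, for a single level of parallelism, fixed groups beat random sets, which is the example above. Yu and Gibbons [5] study best and worst placements for the availability of multi-object operations, without queueing. Xiang et al. [6] optimize placement through a delay bound built from per-server moments, which does not see the dependence between servers. We know of no earlier optimality result over all balanced placements with diverse sizes.

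Our lower bounds iterate Finner's generalization of Hölder's inequality [7]. The resulting recursion of norms was used by Pemantle and Peres [8] to compare one tree with another. Finner's inequality lets us compare a tree with an arbitrary system of overlapping sets. The concave majorant and the ordered exponential tilts behind Theorem 3 follow [8] and the theory of the generalized random energy model [9], [10].

**Organization:** Section II gives the model and Section III the stochastic comparison. Section IV treats general size distributions, Section V power laws, and Section VI coding. Section VII concludes. Technical proofs are in the Appendix.

## II. System Model

There are $m$ identical FCFS servers, and serving a chunk takes one unit of time. Requests arrive as a Poisson process of rate $\lambda$. Their sizes, counted in chunks, are i.i.d. with law $\pi$ on $\{1,\dots,m\}$. Put
$$\rho_j=\lambda\pi_j\,j/m,\qquad \rho=\sum_j\rho_j,$$
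and assume $0<\rho<1$. Files are uncoded until Section VI.

A *placement* $\mathcal P$ specifies, for each $j$, a law $P_j$ on sets of $j$ servers. Each request of size $j$ independently draws a set from $P_j$ and asks each server in it for one chunk. A fixed catalog of files with given popularities is a special case.

**Definition 1.** A placement is *balanced* if, for every $j$, each server belongs to a set drawn from $P_j$ with probability $j/m$.

A balanced placement gives every server load $\rho$, whatever $\pi$ is. An unbalanced one overloads some server for some $\pi$ concentrated on one size and some $\rho<1$. The following placements are balanced.

*Random Placement ($\mathcal{RP}$):* $P_j$ is uniform on all sets of size $j$, as in [1].

*Striped Placement ($\mathcal{SP}$):* The servers form a ring, and $P_j$ is uniform on the arcs of $j$ consecutive servers.

*Nested Placement ($\mathcal{NP}$):* This requires the support of $\pi$ to be a *chain*, meaning that each size divides the next and the largest divides $m$. For $j$ in the support, $P_j$ is uniform on the groups $\{1,\dots,j\},\{j+1,\dots,2j\},\dots$

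Let $A_i(t)$ count the requests involving server $i$ in the last $t$ units of time. The stationary workloads, and the delay of a request of size $k$, are
$$W^i=\sup_{t\ge0}\,(A_i(t)-t),\qquad D^k_{\mathcal P}=1+\max_{i\in I}W^i,$$
where $I$ has law $P_k$ and is independent of the workloads. Let
$$d_k^*=\inf\{E[D^k_{\mathcal P}]:\ \mathcal P\text{ balanced}\}.$$

Under a balanced placement, each server is an $M/D/1$ queue of load $\rho$, called the Cavity Queue in [1]. Let $F$ be its workload distribution function. Put $\psi(\theta)=(e^\theta-1)/\theta$ and $\psi(0)=1$. This function is increasing and convex. Let $q>0$ solve $\rho\psi(q)=1$. Kingman's bound [13] states that $1-F(y)\le e^{-qy}$.

Logarithms are natural unless a base is shown. We write $\log^*z$ for the number of applications of $\log_2$ needed to bring $z$ to at most $1$. The letters $c,C$ denote positive constants that may change from line to line.

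## III. Comparison of Placement Policies

### A. Correlation inequalities

**Proposition 1** (see [7], [11, Ch. 20] and [12], respectively).

1. Let $g_1,\dots,g_n\ge0$ be functions of finitely many independent random elements. If each element is an argument of at most $p$ of the functions, with $p\ge1$ real, then $E\prod_i g_i\le\prod_i(Eg_i^p)^{1/p}$.
2. Bounded, nonnegative, decreasing functions of a Poisson process satisfy $E\prod_i g_i\ge\prod_iEg_i$.
3. Let $Z$ be the largest of the counts of a finite Poisson process in finitely many given sets. Then $Ee^{\theta Z}\le\exp((e^\theta-1)EZ)$ for $\theta\ge0$. In particular, $\operatorname{Var}Z\le EZ$.

Consider a set $I$ of $n$ servers fed by finitely many independent Poisson streams. Each stream sends each of its arrivals to a fixed subset of $I$. Suppose that the streams are divided into classes $0,\dots,L$ such that:

- each stream of class $l$ feeds at most $p_l$ servers of $I$, where $p_l\ge1$;
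- each server of $I$ receives class $l$ at total rate $\sigma_l$.

We then say that the traffic has *widths* $(p_l)$ and *profile* $(\sigma_l)$.

Let $\xi_0,\dots,\xi_L$ be independent Poisson processes of rates $\sigma_0,\dots,\sigma_L$. Let $E_l$ integrate out $\xi_l$, and set $M_lg=(E_l\,g^{p_l})^{1/p_l}$.

**Lemma 1.** For every measurable functional $f$ with values in $[0,1]$,
$$E\prod_{i\in I}f(A_i)\le\big[M_0M_1\cdots M_L\,f(\xi_0+\dots+\xi_L)\big]^n. \tag{1}$$
Equality holds if the streams of each class $l$ partition $I$ into groups of size $p_l$, and each partition refines the preceding one.

*Proof.* Let $\xi_{i,l}$ be the class-$l$ input of server $i$. We integrate out the classes in the order $L,\dots,0$. At class $l$, the integrand is $\prod_i g(\xi_{i,0},\dots,\xi_{i,l})$ with $g=M_{l+1}\cdots M_Lf$. Condition on the classes before $l$. Each stream of class $l$ enters at most $p_l$ factors. Proposition 1(1) therefore bounds the conditional expectation by $\prod_i(M_lg)(\xi_{i,0},\dots,\xi_{i,l-1})$. This proves (1).

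In the partition case, the $p_l$ factors of a group coincide, and different groups are conditionally independent. Every step is then an equality. ∎

### B. Comparison of policies

**Theorem 1.** Let $\mathcal P$ be balanced and let $\pi_k>0$.

1. If the support of $\pi$ is a chain, then $D^k_{\mathcal{NP}}\le^{st}D^k_{\mathcal P}$.
2. For every $\pi$ and $y\ge0$, we have $P(D^k_{\mathcal P}\le1+y)\ge F(y)^k$. Under $\mathcal{RP}$, equality holds in the limit $m\to\infty$, with $k$, $\rho$ and a finitely supported $\pi$ fixed.

*Proof.* (1) Condition on $I$. Use one class per size, in decreasing order of size, and give size $j$ the width $\min(j,k)$. Let $f$ indicate that the workload is at most $y$. The right side of (1) is the same for all balanced placements and all $I$, and $\mathcal{NP}$ meets the condition for equality.

(2) The inequality is Proposition 1(2). Under $\mathcal{RP}$, delete the requests that involve two or more servers of $I$. This lowers the workloads and leaves independent inputs whose common rate tends to $\rho$. By the Pollaczek–Khinchine formula, $F(y)$ is continuous in the load, and the limit follows. ∎

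Thus the independence bound of [1], [3] holds for every balanced placement, and random placement attains it in large clusters.

## IV. The Cavity Tree and Delay Bounds

When sizes do not divide one another, no nested placement exists. We compare instead with an idealized nested system.

**Definition 2.** The *Cavity Tree* with profile $\sigma=(\sigma_0,\dots,\sigma_L)$ is the binary tree of depth $L$ in which each node at depth $l$ carries an independent Poisson process of rate $\sigma_l$. For a leaf $v$, let $A_v(t)$ count the points up to time $t$ on the path from the root to $v$. Set
$$Z(t)=\max_vA_v(t),\qquad h(t)=EZ(t),\qquad \Delta=\sup_{t\ge0}\,(h(t)-t).$$

The function $h$ is increasing and subadditive. For a request of size $k$, we use
$$L=\lfloor\log_2k\rfloor,\qquad \ell(j)=\max\{0,\lfloor\log_2(k/j)\rfloor\},\qquad \sigma_l=\sum_{j:\,\ell(j)=l}\rho_j, \tag{2}$$
and write $\Delta_k$ for the resulting $\Delta$. Smaller files sit deeper in the tree.

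**Theorem 2.** There is a constant $C$, depending only on $\rho$, such that for all $m$, $\pi$ and $k\le m$, with $x=\Delta_k+2$,
$$1+\Delta_k\le d_k^*\le E[D^k_{\mathcal{SP}}]\le\Delta_k+C\sqrt{x\log x}.$$
In particular, after enlarging $C$,
$$E[D^k_{\mathcal{SP}}]\le d_k^*+C\sqrt{d_k^*\log(2d_k^*)}.$$

The infimum $d_k^*$ allows a different placement for each $\pi$ and $k$, whereas striping depends on neither.

The proof uses four lemmas. The first compares arbitrary traffic with the tree. Its second assertion is needed only in Section VI.

**Lemma 2.** Suppose that $n\ge2^L$ servers receive traffic with widths $p_l=n2^{-l}$ and profile $\sigma$. Then $\max_iA_i(t)\ge^{st}Z(t)$. Moreover, for $u>0$, the number $N_y$ of servers with $A_i(t)\ge y$ satisfies
$$P\big(N_y\le n2^{-L}/u\big)\le e\,\big(P(Z(t)<y)+e^{-u}\big). \tag{3}$$

*Proof.* Put $p=n2^{-L}$. The right side of (1) is unchanged if we divide $n$ and all widths by $p$ and replace $f$ by $f^p$. The equality case of Lemma 1, applied to the leaves, then gives
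$$E\prod_{i\in I}f(A_i)\le E\prod_vf(A_v)^p.$$
The choice $f(a)=1_{\{a(t)<y\}}$ proves the first assertion. The choice $f(a)=\exp(-\frac up1_{\{a(t)\ge y\}})$ gives $Ee^{-uN_y/p}\le P(Z(t)<y)+e^{-u}$. Markov's inequality gives (3). ∎

It follows that *moving load toward the root cannot increase $h$*. To see this, regard the leaves as servers, split the streams by independent thinning, and assign each part to the class of its new depth.

The next lemma shows that striping is no worse than a few slightly busier trees.

**Lemma 3.** Let $b\ge1$ be an integer and let $\epsilon=2^{1-b}$. With the profile (2), $D^k_{\mathcal{SP}}-1$ is stochastically at most the maximum of $2^b$ independent copies of $\sup_{t\ge0}\big(Z((1+\epsilon)t)-t\big)$.

*Proof.* By rotation, take $I=\{0,\dots,k-1\}$. Halve the real interval $[0,k)$ repeatedly, down to depth $L+b$. The *cell* of a node is the possibly empty set of servers in its half-open interval. Give each node at depth $l+b$ the stream of requests that meet its cell and whose size $j$ has $\ell(j)=l$.

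A nonempty cell at this depth consists of $u$ consecutive servers, with $u-1<k2^{-l-b}$. Requests of size $j$ meet it at rate at most $\rho_j(j+u-1)/j$. Since $j>k2^{-l-1}$, this is at most $(1+\epsilon)\rho_j$. Add independent arrivals so that the node has rate exactly $(1+\epsilon)\sigma_l$. The input of each server is contained in the sum of the streams on the path to its leaf. It therefore suffices to bound the largest leaf workload.

Streams at different depths are independent. Fix one depth and condition on the others. The event that all leaf workloads are at most $y$ is an intersection over the nodes at that depth. Each node contributes a decreasing event of its own stream. By Proposition 1(2), making these streams independent can only lower the probability.

Do this at each depth. Depths smaller than $b$ carry nothing, so the result is $2^b$ independent trees of profile $(1+\epsilon)\sigma$. ∎

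To control the tree, define the convex program
$$\Lambda=\inf\Big\{\sum_{l=1}^L\frac{\log2}{\theta_l}\ :\ 0<\theta_1\le\dots\le\theta_L,\ \ \sigma_0+\sum_{l=1}^L\sigma_l\psi(\theta_l)\le1\Big\}, \tag{4}$$
with $\Lambda=0$ if $L=0$. The following lemma is proved in the Appendix.

**Lemma 4.** Suppose $\sum_l\sigma_l\le\rho$.

1. We have $\Delta\le\Lambda\le(L\log2)/q$, and $h(t)\le2\Lambda+\frac{1+\rho}2t$ for all $t$.
2. For $\epsilon\in(0,1)$, we have $\Delta\ge(1-\epsilon)\Lambda-C\log(L+2)$, where $C$ depends only on $\epsilon$ and $\rho$.

The error $\log(L+2)$ can be far larger than $\Delta$. The last lemma has no dependence on the depth, which is what makes Theorem 2 uniform.

**Lemma 5.** Suppose $\sum_l\sigma_l\le\rho$, and put $x=\Delta+2$ and $\delta=(1-\rho)/4$. Then
$$h(t)\le C_1x+(1-\delta)t\qquad\text{for all }t\ge0,$$
where $C_1$ depends only on $\rho$.

*Proof.* Let $n=\lceil2x\rceil$ and $T=(n+1)/\delta$. Let $l_*$ be the least integer with $2^{l_*}\ge e\,(nT^{n+1})^n$, so that $l_*=O(n^2\log n)$. Call depths smaller than $l_*$ *shallow* and the others *deep*. Counting the two kinds of points separately gives $h\le h^{\rm sh}+h^{\rm dp}$.

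The shallow tree has $\Delta^{\rm sh}\le\Delta$. Lemma 4(2) gives $\Lambda^{\rm sh}\le2\Delta+C\log(l_*+2)\le Cx$. Lemma 4(1) then gives
$$h^{\rm sh}(t)\le Cx+(1-2\delta)t.$$

If $l_*>L$ we are done. Otherwise, let $u_l(t)$ be the probability that a given subtree rooted at depth $l$ has a downward path with at least $n$ points up to time $t$. Since $h(1)\le x$, we have $P(Z(1)\ge n)\le1/2$. The $2^l$ subtrees are independent, so $(1-u_l(1))^{2^l}\ge1/2$. Hence $2^lu_l(1)\le1$.

Keeping each point up to time $T$ with probability $1/T$ produces the counts of time $1$. Thus $u_l(1)\ge T^{-n}u_l(T)$, and
$$2^lu_l(T)\le T^n.$$
Let $R\le1$ be the total deep load. Looking at a single path gives $e^{-1}(R/n)^n\le u_{l_*}(1)\le2^{-l_*}$. By the choice of $l_*$, we get $R\le T^{-n-1}$.

Consider the deep points up to time $T$. Mark a point if the subtree rooted at its node has a downward path with at least $n$ other points. On any path, all deep points except possibly the $n$ deepest are marked. By the Mecke formula [11, Ch. 4], the expected number of marked points is
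$$\sum_{l\ge l_*}2^l\,T\sigma_l\,u_l(T)\le T^{n+1}R\le1.$$
So $h^{\rm dp}(T)\le n+1$. Subadditivity gives $h^{\rm dp}(t)\le n+1+\delta t$. Add this to the shallow bound. ∎

*Proof of Theorem 2.* Take a balanced placement and condition on $I$. Put size $j$ in class $\ell(j)$. Since $\min(j,k)\le k2^{-\ell(j)}$, Lemma 2 applies with $n=k$. It gives $E[D^k_{\mathcal P}]\ge1+h(t)-t$ for every $t$, which is the lower bound.

For the upper bound, let $\gamma=\sqrt{(\log x)/x}<1$ and $\theta=\gamma\delta/4$. Average the bound $h(t)\le\Delta_k+t$ with that of Lemma 5, using weights $1-\gamma$ and $\gamma$. This gives
$$h(t)\le B+(1-4\theta)t,\qquad B=\Delta_k+\gamma C_1x.$$
In Lemma 3, take the least $b$ with $\epsilon\le\theta$, so that $2^b\le4/\theta$. Let $Y$ be the maximum appearing there. Rounding $t$ up to a positive integer costs at most $1$. Also, $e^\theta-1\le\theta(1+\theta)$ and $(1+\theta)^2(1-4\theta)\le1-2\theta$. Proposition 1(3) yields
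$$Ee^{\theta(Y-1)}\le\frac4\theta\sum_{n\ge1}e^{\theta(1+\theta)h((1+\epsilon)n)-\theta n}\le\frac4\theta\,e^{\theta(1+\theta)B}\sum_{n\ge1}e^{-2\theta^2n}\le\frac2{\theta^3}\,e^{\theta(1+\theta)B}.$$
By Jensen's inequality,
$$EY\le1+(1+\theta)B+\theta^{-1}\log(2/\theta^3)\le\Delta_k+C\sqrt{x\log x}.\qquad∎$$

Theorem 2 and Lemma 4 immediately give a computable estimate. Write $\Lambda_k$ for (4) with the profile (2).

**Theorem 3.** For $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$ and $\rho$, such that for all $m$, $\pi$ and $k\le m$,
$$(1-\epsilon)\Lambda_k-C\log\log(k+2)\le d_k^*\le E[D^k_{\mathcal{SP}}]\le(1+\epsilon)\Lambda_k+C.$$

By Theorem 1(2) and Kingman's bound, every balanced placement has mean delay at most $q^{-1}\log k+O(1)$. The next result, proved in the Appendix, says when this leading term cannot be improved.

**Corollary 1.** Fix $\rho$ and let $k\to\infty$, with $m\ge k$ and $\pi$ varying arbitrarily. Then $d_k^*\sim q^{-1}\log k$ if and only if
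$$\liminf_{k\to\infty}\sum_{j\le k^a}\rho_j\ge a\rho\qquad\text{for every }a\in(0,1). \tag{5}$$

The borderline case spreads the load evenly over the orders of magnitude of file size. If the load leans toward smaller files, all balanced placements agree to first order.

## V. Power-Law File Sizes

In this section and the next,
$$\pi_j\propto j^{-1-\beta},\qquad1\le j\le K. \tag{6}$$
The load $\rho$ and the real index $\beta$ are fixed, $K\to\infty$, and $m\ge K$ is arbitrary. For example, $\beta=-1$ gives uniform sizes. Define
$$G(K)=\begin{cases}q^{-1}\log K,&\beta\ge1,\\[2pt] \dfrac{\log\log K}{\log(1/\beta)},&0<\beta<1,\\[6pt] \log^*K,&\beta=0.\end{cases}$$

**Theorem 4.** Under (6), if $\beta\ge0$, then $d_K^*\sim E[D^K_{\mathcal{SP}}]\sim G(K)$. If $\beta<0$, both are bounded.

*Proof.* For $\beta\ge1$, condition (5) holds, and Corollary 1 and Theorem 2 apply. For $\beta<1$, summing $j^{-\beta}$ over $K2^{-l-1}<j\le K2^{-l}$ gives
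$$c\,2^{-(1-\beta)l}\le\sigma_l\le C\,2^{-(1-\beta)l},\qquad0\le l\le L. \tag{7}$$
By Theorem 2, it suffices to estimate $\Delta_K$.

*Lower bounds.* Take $t=1$ and $l_0=1$. If $\beta>0$, fix $\beta'\in(0,\beta)$ and let $l_{i+1}=\lceil l_i/\beta'\rceil$. If $\beta=0$, let $l_{i+1}=4^{l_i}$.

Below a node at depth $l_i$, the number of points at depths in $(l_i,l_{i+1}]$ is Poisson. Its mean is at least $c\sum_{l_i<l\le l_{i+1}}2^{\beta l-l_i}$, which tends to infinity with $i$. Build a path greedily, passing through such a point whenever there is one. Step $i$ succeeds with probability tending to $1$ as $i\to\infty$, uniformly in $K$.

There are at least $\log L/\log(1/\beta')-O(1)$ steps in the first case, and $\log^*L-O(1)$ in the second. Letting $\beta'\uparrow\beta$ in the first case, we obtain in both
$$h(1)\ge(1-o(1))\,G(K). \tag{8}$$
This argument uses only the lower bound in (7) and the fact that $L$ is of order $\log K$.

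*Upper bounds.* Fix a small $\epsilon>0$. Given $t$, split the tree at depth $l_*=l^0+\lceil\sqrt t\rceil$, where $l^0$ is a large constant. By Lemma 4(1),
$$h^{\rm sh}(t)-t\le2l_*/q-(1-\rho)t/2\le C,$$
uniformly in $t$. For $l\ge l_*$ we have $t\le l^2$. We may therefore choose $l^0$ so that $t\sigma_l\le2^{-(1-\beta-\epsilon)l}$ at all deep levels and $\sum_{l\ge l^0}2^{-\epsilon l}\le1/2$. It remains to bound $h^{\rm dp}(t)$.

A *string* is a sequence of distinct deep points on one path, with depths $l_1\le\dots\le l_n$. The expected number of strings with given depths is $2^{l_n}\prod_i t\sigma_{l_i}$. Put $\Sigma_n=l_1+\dots+l_n$ and $\beta''=\beta+2\epsilon<1$. Call a string *bad* if $l_n<(1-\beta'')\Sigma_n$. The expected number of bad strings is at most
$$\sum_{n\ge1}\ \sum_{l_1,\dots,l_n\ge l^0}2^{-\epsilon\Sigma_n}\le1.$$

List the deep points of a path by depth, and consider the initial strings of this list.

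If $\beta<0$, choose $\epsilon$ so that $\beta''<0$. Every string is then bad, so $h^{\rm dp}(t)\le1$.

If $0<\beta<1$, an initial string that is not bad satisfies $\Sigma_{n-1}/\beta''\le\Sigma_n\le L/(1-\beta'')$. A path has at most $\log L/\log(1/\beta'')+O(1)$ such strings. The same bound follows for $h^{\rm dp}(t)$, and we let $\epsilon\downarrow0$.

If $\beta=0$, count instead the two-point strings with $l_2\le2^{l_1/4}$. By (7), their expected number is at most $\sum_{l\ge l_*}(Ct)^22^{-3l/4}$, which is at most $1$ for large $l^0$. Every other pair of consecutive deep points satisfies $l_{i+1}/8\ge2^{l_i/8}$, provided $l^0\ge24$. A path has at most $\log^*L+O(1)$ such pairs. Hence $h^{\rm dp}(t)\le\log^*K+O(1)$. ∎

The case $\beta=0$ also shows that the error $\log\log k$ in Theorem 3 has the right order. There, feasibility in (4) forces $\theta_l=O(l)$. So $\Lambda_K\ge c\log\log K$, while $d_K^*\sim\log^*K$.

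## VI. Impact of Coding and Load Balancing

We now admit the coding and delivery policies of [1]. A file of $j$ chunks is stored as $\alpha_j$ coded blocks on distinct servers, and any $j$ blocks recover it. Each request independently draws its $\alpha_j$ servers from a law that includes every server with probability $\alpha_j/m$. We again call such a placement balanced. A delivery policy then picks the $j$ blocks to be served. It may use any information, so water-filling and batch sampling are included.

Assume that, for fixed $r\ge0$ and $s\in[0,1)$,
$$j\le\alpha_j\le\min(m,\ j+rj^s). \tag{9}$$
The choice $\alpha_j=j+2$ simulated in [1] is of this type. Let $D$ be the delay of a request of size $K$ issued at a fixed time at least $K$, or in steady state if there is one.

**Theorem 5.** Assume (6) and (9). The following bounds hold uniformly over delivery policies.

1. If $0\le\beta<1$, every balanced placement has $E[D]\ge(1-o(1))\,G(K)$.
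2. If $\beta<1$, the placement is uniformly random, and $m\ge K^{1+\eta}$ for a fixed $\eta>0$, then $E[D]\ge c\log K$ for large $K$, with $c>0$ independent of $K$ and $m$.

Part (1) matches the delay of uncoded striping, which never looks at a workload.

*Proof.* Put $\kappa=\frac12\min(1-\beta,1-s,\eta)$, taking $\eta=1$ in part (1). Let $I$ be the set of $n=\alpha_K$ servers of the tagged file. Let $A_i(t)$ now count the requests of the last $t$ time units that have a block on server $i$, whether or not that block is fetched. Call $i$ *spared* if one of these blocks is not fetched. A server that is not spared has workload at least $A_i(t)-t$.

Under any policy, unfetched blocks occur at total rate $m\omega$, where $\omega=\sum_j\rho_j(\alpha_j-j)/j$. Splitting this sum at $\sqrt K$ gives $\omega=O(K^{-\kappa})$. The set $I$ is independent of the past and has uniform marginals, so it contains on average at most $n\omega t$ spared servers. The tagged request itself skips at most $rK^s$ servers. Hence, for $t=O(\log K)$, with probability $1-o(1)$ at most $nK^{-2\kappa/3}$ servers of $I$ are spared or skipped.

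Let $L'=\lfloor\frac\kappa3\log_2K\rfloor$. Suppose that part of the traffic into $I$ satisfies Lemma 2 with depth $L'$, and that the corresponding tree has $h(t)\to\infty$. Put $y=h(t)-h(t)^{2/3}$. The variance bound in Proposition 1(3) gives $P(Z(t)<y)\to0$. By (3) with $u=K^{\kappa/3}$, more than $nK^{-2\kappa/3}$ servers of $I$ have $A_i(t)\ge y$, with probability $1-o(1)$. One of them is neither spared nor skipped. Therefore
$$P(D\ge y-t)\to1. \tag{10}$$

(1) Fix an integer $b\ge1$ with $2^b\ge1+r$. For $l\le L'$, let class $l$ consist of the sizes with $\ell(j)=l+b$. These have $\alpha_j\le(1+r)j\le n2^{-l}$. All servers receive this class at the same rate, which is at least $c\,2^{-(1-\beta)l}$ by (7). So (8) holds for this tree, and (10) with $t=1$ proves the claim.

(2) Keep only the requests whose set meets $I$ in at most $p=n2^{-L'}$ servers, and put them all in class $L'$. Given that a set contains a server $i\in I$, its mean intersection with $I$ is at most $1+(1+r)nK^{-\eta}=o(p)$. By Markov's inequality and symmetry, the servers of $I$ receive the kept requests at a common rate, which is at least $\rho/2$ for large $K$. Thin this rate to $\rho/2$.

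Now $Z(t)$ is the maximum of $2^{L'}$ independent Poisson variables of mean $\rho t/2$. Take $t=c_1L'$ with $c_1>0$ small. Lemma 6 of the Appendix, with $g=4t$ and $\epsilon=1/20$, gives $h(t)\ge2t-O(1)$. The claim follows from (10). ∎

## VII. Conclusions

Balanced placements all give each server the same queue, yet their request delays can have different orders of growth. Without coding, nesting is exactly optimal when it exists, and striping is always within a lower-order term of the optimal mean. The leading term of the independence bound is unavoidable precisely under condition (5).

The results concern equal chunks, Poisson arrivals and at most one block of a file per server. They do not cover unbalanced placements tuned to a known traffic mix. We do not know whether the gap in Theorem 2 can be reduced to a constant. The best combination of placement and coding outside the setting of Theorem 5 is also left open.

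## Appendix

### A. Proof of Lemma 4(1)

Fix $t$ and $0=\theta_0<\theta_1\le\dots\le\theta_L$. Let $Z_l$ be the largest path count in a subtree rooted at depth $l$. For $l<L$, it is a Poisson variable of mean $t\sigma_l$ plus an independent maximum of two independent copies of $Z_{l+1}$.

Put $z_l=\theta_l^{-1}\log Ee^{\theta_lZ_l}$ for $l\ge1$, and $z_0=EZ_0$. Since $\theta^{-1}\log Ee^{\theta Y}$ increases with $\theta$ and is at least $EY$,
$$z_l\le t\sigma_l\psi(\theta_l)+\frac{\log2}{\theta_{l+1}}+z_{l+1},\qquad z_L=t\sigma_L\psi(\theta_L).$$
Summing gives
$$h(t)\le\sum_{l=1}^L\frac{\log2}{\theta_l}+t\sum_{l=0}^L\sigma_l\psi(\theta_l).$$
A feasible $\theta$ gives $\Delta\le\Lambda$. The choice $\theta_1=\dots=\theta_L=q$ is feasible, so $\Lambda\le(L\log2)/q$. Halving a feasible $\theta$ and using $\psi(\theta/2)\le(1+\psi(\theta))/2$ gives the last assertion. ∎

### B. Proof of Lemma 4(2)

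For $\nu>0$ and $g\ge0$, let
$$\phi(\nu,g)=(\nu+g)\log(1+g/\nu)-g=\int_0^g\log(1+z/\nu)\,dz.$$
This function is jointly convex and homogeneous of degree one, hence subadditive. Concavity of the integrand and the bounds $z/(1+z)\le\log(1+z)\le z$ give
$$\frac{g^2}{2(\nu+g)}\le\frac g2\log(1+g/\nu)\le\phi(\nu,g)\le\frac{g^2}\nu. \tag{11}$$
We need an estimate of Poisson maxima that is uniform in the mean.

**Lemma 6.** For $\epsilon\in(0,1/10)$ there is $N_0$ with the following property. If $N\ge N_0$ and $\phi(\nu,g)\le(1+\epsilon)\log N$, then the maximum $X$ of $N$ independent Poisson variables of mean $\nu$ satisfies
$$EX\ge\nu+(1-10\epsilon)g-2\epsilon^{-2}.$$

*Proof.* Put $B=(1-5\epsilon)\log N$, and take $N_0$ large enough that $B\ge2\epsilon^{-2}$. Let $g'$ solve $\phi(\nu,g')=B$. Convexity gives $g'\ge(1-6\epsilon)g$. If $g'\le2\epsilon^{-2}$, the claim follows from $EX\ge\nu$.

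Otherwise, put $y=\nu+g'$ and $\theta=\log(y/\nu)$. By (11), $\nu\le\epsilon^2g'^2/2$ and $\theta g'\le2B$. Thus $y\le\epsilon^2g'^2$. By Chebyshev's inequality, a Poisson variable of mean $y$ lies within $2\epsilon g'$ of $y$ with probability at least $3/4$. The likelihood ratio of mean $\nu$ to mean $y$, at the value $n$, is $e^{-B-\theta(n-y)}$. So a Poisson variable of mean $\nu$ is at least $\nu+(1-2\epsilon)g'$ with probability at least
$$\tfrac34e^{-(1+4\epsilon)B}\ge\tfrac34N^{-(1-\epsilon)}.$$
For large $N_0$, the maximum $X$ reaches this level with probability at least $1-\epsilon$. Also, $E(\nu-X)^+\le\sqrt\nu\le\epsilon g'$. Hence $EX\ge\nu+(1-4\epsilon)g'\ge\nu+(1-10\epsilon)g$. ∎

*Choice of time and tilts.* If $\sigma_L=0$, deleting the last level changes neither $h$ nor $\Lambda$. We may therefore assume $L\ge1$ and $\sigma_L>0$.

Let $\hat\sigma_1\ge\dots\ge\hat\sigma_L>0$ be the increments of the least concave majorant of $l\mapsto\sigma_1+\dots+\sigma_l$ on $\{0,\dots,L\}$. Keep $\hat\sigma_0=\sigma_0$. The profile $\hat\sigma$ arises from $\sigma$ by moving load toward the root. On each maximal linear piece of the majorant, the two profiles have the same sum.

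For $t>0$ and $l\ge1$, define $\theta_l>0$ by
$$t\hat\sigma_l\,(\theta_le^{\theta_l}-e^{\theta_l}+1)=\log2.$$
The $\theta_l$ are nondecreasing in $l$ and constant on each linear piece. Each decreases continuously from $\infty$ to $0$ as $t$ grows. Choose $t$ so that $\sigma_0+\sum_{l\ge1}\hat\sigma_l\psi(\theta_l)=1$. Then $\theta$ is feasible in (4) for $\sigma$, and
$$\Lambda\le\Lambda':=\sum_{l\ge1}\frac{\log2}{\theta_l}=t\sum_{l\ge1}\hat\sigma_l\big(e^{\theta_l}-\psi(\theta_l)\big).$$
Put $\bar\sigma=\sum_{l\ge0}\sigma_l$ and $g_l=t\hat\sigma_l(e^{\theta_l}-1)$. Then $\phi(t\hat\sigma_l,g_l)=\log2$. Using $\psi(\theta)-1\le e^\theta-\psi(\theta)$, we obtain
$$\sum_{l\ge1}g_l=\Lambda'+t(1-\bar\sigma),\qquad t(1-\bar\sigma)\le\Lambda'. \tag{12}$$

*A greedy path.* Take $\epsilon<1/21$ and an integer $b\ge\max(2/\epsilon,\log_2N_0)$ depending only on $\epsilon$. Cut $\{1,\dots,L\}$ into consecutive intervals $J_0,J_1,\dots$ of lengths $b_i=\lceil b(1+\epsilon/2)^i\rceil$, shortening the last if necessary. There are $O(\log(L+2))$ intervals, and $b_i\le(1+\epsilon)b_{i-1}$.

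Starting from $\hat\sigma$, move the load of $J_0$ to the root. For $i\ge1$, move the load of $J_i$ to the last depth of $J_{i-1}$. By the remark after Lemma 2, none of these moves increases $h$.

Now descend from the root. At step $i\ge1$, choose the node with the most points among the $2^{b_{i-1}}$ descendants of the current node at the last depth of $J_{i-1}$. Their counts are independent Poisson variables of mean $\nu_i=t\sum_{l\in J_i}\hat\sigma_l$. By subadditivity,
$$\phi\Big(\nu_i,\sum_{l\in J_i}g_l\Big)\le b_i\log2\le(1+\epsilon)\log2^{b_{i-1}}.$$
Lemma 6 applies at every step, so
$$h(t)\ge t\bar\sigma+(1-10\epsilon)\sum_{l\ge1,\ l\notin J_0}g_l-C\log(L+2).$$

By (11), each $g_l$ is at most $3+2\sqrt t$. By (12), $t\le\Lambda'/(1-\rho)$. Hence $\sum_{l\in J_0}g_l\le\epsilon\Lambda'+C$. Using (12) again,
$$h(t)-t\ge(1-21\epsilon)\Lambda'-C\log(L+2).$$
Replacing $\epsilon$ by $\epsilon/21$ completes the proof. ∎

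### C. Proof of Corollary 1

By Theorem 3 and Lemma 4(1), $d_k^*=\Lambda_k+o(\log k)$ and $\Lambda_k\le q^{-1}\log k$. Let $V$ be a random depth with law $\sigma_l/\rho$. Since $|\ell(j)-\log_2(k/j)|<1$ for $j\le k$, condition (5) is equivalent to
$$\liminf_{k\to\infty}P\big(V>(1-a)L\big)\ge a\qquad\text{for all }a\in(0,1). \tag{13}$$

Suppose that (13) holds. By monotonicity, it holds uniformly in $a$. Fix $\epsilon\in(0,1)$, and let $U$ be uniform on $\{1,\dots,L\}$. For large $k$, we then have $V\ge^{st}(U-\lceil\epsilon L\rceil)^+$. Put $L_1=L-\lceil\epsilon L\rceil$.

For a feasible $\theta$, with $\theta_0=0$, Jensen's inequality gives $\rho\psi(E\theta_V)\le1$. Hence
$$q\ge E\theta_V\ge\frac1L\sum_{l=1}^{L_1}\theta_l.$$
By the Cauchy–Schwarz inequality, $\sum_{l\ge1}1/\theta_l\ge L_1^2/(qL)$. Letting $\epsilon\downarrow0$ gives $\Lambda_k\sim q^{-1}\log k$.

Suppose that (13) fails. Then there are $0<a''<a'<a<1$ such that $P(V>(1-a)L)\le a''$ along a subsequence. For a small fixed $u>0$, take
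$$\theta_l=\begin{cases}q-a'u,&1\le l\le(1-a)L,\\ q+(1-a')u,&l>(1-a)L.\end{cases}$$
The left side of the constraint in (4) is at most $1-\rho\psi'(q)(a'-a'')u+O(u^2)$, so $\theta$ is feasible. The objective, divided by $\log k$, tends to
$$\frac1q-\frac{(a-a')u}{q^2}+O(u^2)<\frac1q.$$
Thus $d_k^*$ is not asymptotic to $q^{-1}\log k$. ∎
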